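\documentclass[11pt,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[french,english]{babel}
\usepackage{lmodern,mathtools,amssymb,hyperref}
\usepackage[a4paper,margin=2.5cm]{geometry}

\numberwithin{equation}{section}

\title[Best constants in logarithmic Sobolev inequalities of bridge type]%
{On the best constants in logarithmic Sobolev inequalities of bridge type,\\%
uniformly over step two Carnot groups}
\author{Claude}
\date{Autonomous unpublished manuscript}


\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\Var}{\mathbf{Var}}
\DeclareMathOperator{\Ent}{\mathbf{Ent}}
\DeclareMathOperator{\Esp}{\mathbf{E}}

\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\veps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
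\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\dF}{\mathbb{F}}
\newcommand{\dG}{\mathbb{G}}
\newcommand{\dH}{\mathbb{H}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\Sob}{\mathrm{H}^1}
\newcommand{\Sch}{\mathrm{Schwartz}}
\newcommand{\bnabla}{\overline{\nabla}}

\begin{document}

\begin{abstract}
  Bonnefont, Chafaï and Herry proved a logarithmic Sobolev inequality for the
  sub-elliptic heat kernel on step two Carnot groups, whose energy is a time
  average along a Brownian bridge. We replace this average by an arbitrary
  finite measure on $[0,1]$, add any nonnegative multiple of the normalized
  vertical energy, and compute the best constant which is valid on all step
  two groups at once. It is given by a one dimensional eigenvalue problem,
  and it is approached by explicit polynomials on free groups with many
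  generators. Without a vertical term, the only inequalities of this family
  which hold uniformly are the trivial consequences of the bridge inequality.
  With a vertical term of weight $\nu$, the Baudoin\,--\,Garofalo constant
  $2\nu(\e^{1/\nu}-1)$ is replaced by the best uniform constant
  $2\tan(\theta)/\theta$, where $\theta\tan\theta=1/\nu$. On each fixed
  group, the Heisenberg group included, the best constant in this last
  inequality is $2+\frac{2}{3\nu}+O(\nu^{-3/2})$ as $\nu\to\infty$.

  \textsc{Résumé.}\selectlanguage{french} %
  Nous remplaçons la moyenne en temps de l'inégalité de Sobolev logarithmique
  de Bonnefont, Chafaï et Herry par une mesure finie quelconque, nous
  ajoutons un terme vertical normalisé, et nous calculons la meilleure
  constante valable simultanément sur tous les groupes de Carnot de pas deux.
  Elle est donnée par un problème de valeur propre en dimension un. Pour
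  l'inégalité de Baudoin et Garofalo, elle est exacte au premier ordre sur
  chaque groupe lorsque le poids vertical tend vers l'infini. %
  \selectlanguage{english}
\end{abstract}

\maketitle

{\footnotesize\tableofcontents}

\section{Step two Carnot groups and our main results}
\label{se:intro}

This note determines how far the logarithmic Sobolev inequalities of Michel
Bonnefont, Djalil Chafaï and Ronan Herry \cite{BCH} can be improved with
constants that do not depend on the group. Their main inequality has the
Gaussian constant $2$ on every Carnot group of step two. Its energy is the
average over $t\in[0,1]$ of a squared gradient which involves the position at
time $t$ of a Brownian bridge. They compare it with inequalities of Hong-Quan
Li and of Fabrice Baudoin and Nicola Garofalo, and with symmetrized versions
of these. All of them use the same gradient, but only at time $1$, or at times
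$0$ and $1$, possibly with a vertical term.

We allow any distribution of times and any weight for the vertical term, and
we find the best constant over the class of step two groups
(Theorem~\ref{th:main}). The lower bound comes from the fact that, in large
dimension, the endpoint and the Lévy areas of a Brownian path suffice to
recover approximately any given Wiener integral of this path. For the
Baudoin\,--\,Garofalo inequality and its symmetrized version, a second family
of examples shows that these constants are also exact to first order on each
fixed group, when the vertical weight is large (Theorem~\ref{th:fixed}).

\subsection*{The model}

Let $m\geq1$ and let $B_1,\ldots,B_m$ be linearly independent skew-symmetric
$d\times d$ matrices. We write $\dG$ for $\dR^d\times\dR^m$ with the product
\[
(x,z)\cdot(x',z')=\Bigl(x+x',z+z'+\frac12[x,x']\Bigr),
\qquad
[x,x']:=\bigl(\langle B_lx,x'\rangle\bigr)_{1\leq l\leq m}.
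\]
Every Carnot group of step two (called rank two in \cite{BCH}) has this form,
see \cite[Theorem~3.2.2]{BLU}. The size of the bracket is measured by
\[
\kappa:=\max_{u\in\dR^d,\ |u|=1}\ \sum_{l=1}^m|B_lu|^2,
\]
which is the parameter of the same name in the curvature criterion of
\cite{BG}. We write $\nabla_x$ and $\nabla_z=(\partial_{z_l})_l$ for the
Euclidean partial gradients.

\subsubsection*{Free groups}
The free group $\dF_d$, $d\geq2$, has one vertical coordinate $z_{pq}$ for
each pair $p<q$, and $[x,x']_{pq}=x_px'_q-x_qx'_p$. Here $\kappa=d-1$. The
Heisenberg group is $\dH=\dF_2$, with $\kappa=1$.

\subsubsection*{The heat process}
Let ${(\bX_t)}_{t\geq0}$ be a standard Brownian motion on $\dR^d$ with
$\bX_0=0$. We set
\[
\bZ_t:=\frac12\int_0^t[\bX_s,\mathrm{d}\bX_s],\qquad
\bH_t:=(\bX_t,\bZ_t),\qquad
\gamma:=\mathrm{Law}(\bH_1).
\]
Thus $\gamma$ is the sub-elliptic heat kernel measure, the case $\beta=0$ of
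\cite{BCH}.

\subsubsection*{The gradient at time $t$}
For $t\in[0,1]$ and a smooth $f:\dG\to\dR$, define the random vectors
\[
\bV_t:=\bX_t-\frac12\bX_1
\quad\text{and}\quad
D_tf:=\nabla_xf(\bH_1)+\sum_{l=1}^m\partial_{z_l}f(\bH_1)B_l\bV_t.
\]
Equivalently, for all $v\in\dR^d$,
\begin{equation}\label{eq:Dt}
  \langle D_tf,v\rangle
  =\langle\nabla_xf(\bH_1),v\rangle+\langle\nabla_zf(\bH_1),[\bV_t,v]\rangle.
\end{equation}
This is the derivative of $f(\bH_1)$ when a small increment in the direction
$v$ is inserted in the path at time $t$. The energy at time $t$ and the
vertical energy are
\[
\cE_t(f):=\Esp(|D_tf|^2)
\quad\text{and}\quad
\cV(f):=\kappa\Esp_\gamma(|\nabla_zf|^2).
\]
The factor $\kappa$ makes $\cV$ invariant under a rescaling of the coordinate
$z$. The energies $\cE_1$ and $\cE_0$ are those of the left-invariant and
right-invariant horizontal gradients. On $\dH$, with the usual fields
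$X=\partial_{x_1}-\frac{x_2}{2}\partial_z$,
$Y=\partial_{x_2}+\frac{x_1}{2}\partial_z$ and $Z=\partial_z$,
\[
\cE_1(f)=\Esp_\gamma\bigl((Xf)^2+(Yf)^2\bigr),\qquad
\frac{\cE_0(f)+\cE_1(f)}{2}
=\Esp_\gamma\Bigl(|\nabla_xf|^2+\frac{|x|^2}{4}(\partial_zf)^2\Bigr).
\]

\subsubsection*{Logarithmic Sobolev inequalities of bridge type}
Let $\Ent_\gamma(g):=\Esp_\gamma(g\log g)-\Esp_\gamma(g)\log\Esp_\gamma(g)$.
Given a nonzero finite positive measure $\mu$ on $[0,1]$ and a real
$\nu\geq0$, we denote by $C_\dG(\mu,\nu)$ the smallest $C$ such that, for all
$f\in\Sch(\dG,\dR)$,
\begin{equation}\label{eq:lsi}
  \Ent_\gamma(f^2)\leq
  C\Bigl(\int\!\cE_t(f)\,\mu(\mathrm{d}t)+\nu\,\cV(f)\Bigr),
\end{equation}
with the value $+\infty$ if there is no such $C$. The bridge inequality
\cite[Theorems~1.1 and~6.1]{BCH} reads\footnote{Our formula for $D_tf$ agrees
  with \cite[Theorem~6.1]{BCH} once the normalizations of the area are
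  matched. In \cite[Theorem~1.1]{BCH} the term $\bV_t$ is printed with the
  opposite sign; differentiating the random walk gives the sign used here.
  The bridge inequality is not used in our proofs.}
\[
C_\dG(\mathrm{d}t,0)=2.
\]
The inequality of Li \cite{Li} reads $C_\dH(\delta_1,0)<\infty$. The
``elliptic'' inequality of Baudoin and Garofalo and its weighted version,
\cite[(2.4) and (2.5)]{BCH}, read for $\nu>0$
\begin{equation}\label{eq:known}
  C_\dH(\delta_1,\nu)\leq2\nu(\e^{1/\nu}-1)
  \quad\text{and}\quad
  C_\dH\Bigl(\frac{\delta_0+\delta_1}{2},\nu\Bigr)\leq2\nu(\e^{1/\nu}-1).
\end{equation}

\subsection*{Main results}

Let $\Sob$ be the space of absolutely continuous $\varphi:[0,1]\to\dR$ with
$\varphi'\in L^2$. Let $\Lambda(\mu,\nu)\in(0,+\infty]$ be the smallest
$\Lambda$ such that, for all $\varphi\in\Sob$,
\begin{equation}\label{eq:1d}
  \int_0^1\!\varphi^2\dd t\leq
  \Lambda\Bigl(\int\!\varphi^2\dd\mu+\nu\int_0^1\!\varphi'^2\dd t\Bigr).
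\end{equation}
For $\nu>0$, it is the inverse of the first Neumann eigenvalue of
$-\nu\frac{\mathrm{d}^2}{\mathrm{d}t^2}+\mu$, in the sense of forms.

\begin{theorem}[Best uniform constant]\label{th:main}
  For every nonzero finite positive measure $\mu$ on $[0,1]$ and every
  $\nu\geq0$,
  \[
  \sup_{\dG}C_\dG(\mu,\nu)=\lim_{d\to\infty}C_{\dF_d}(\mu,\nu)
  =2\Lambda(\mu,\nu),
  \]
  where the supremum runs over all Carnot groups of step two.
\end{theorem}

This follows from a more precise statement, in which $\mu$ and $\nu$ do not
appear.

\begin{theorem}[Profiles]\label{th:profile}\leavevmode
  \begin{enumerate}
  \item[(i)] For every step two Carnot group $\dG$ and every
    $f\in\Sch(\dG,\dR)$, there is $\varphi\in\Sob$ such that
    \[
    \int_0^1\!\varphi^2\dd t=\frac12\Ent_\gamma(f^2),\qquad
    \varphi(t)^2\leq\cE_t(f)\ \text{ for all }t\in[0,1],\qquad
    \int_0^1\!\varphi'^2\dd t\leq\cV(f).
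    \]
  \item[(ii)] Conversely, for every $\varphi\in\Sob$ there are
    $f_d\in\cC_c^\infty(\dF_d,\dR)$ such that, as $d\to\infty$,
    \[
    \frac12\Ent_\gamma(f_d^2)\to\int_0^1\!\varphi^2\dd t,\qquad
    \sup_{t\in[0,1]}|\cE_t(f_d)-\varphi(t)^2|\to0,\qquad
    \cV(f_d)\to\int_0^1\!\varphi'^2\dd t.
    \]
    The same is true, for another sequence, with $\Var_\gamma(f_d)$ in place
    of $\frac12\Ent_\gamma(f_d^2)$.
  \end{enumerate}
\end{theorem}

A first consequence is that no part of the bridge can be spared.

\begin{corollary}[Minimality of the time average]\label{co:min}\leavevmode
  \begin{enumerate}
  \item[(i)] If $\nu=0$, then \eqref{eq:lsi} holds with the same $C$ on all
    step two Carnot groups if and only if $C\mu\geq2\,\mathrm{d}t$ as
    measures.
  \item[(ii)] If $\mu$ is a probability measure and $\nu\geq0$, then
    \eqref{eq:lsi} holds with $C=2$ on all step two Carnot groups if and only
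    if $\mu=\mathrm{d}t$.
  \end{enumerate}
\end{corollary}

A second consequence is the optimal uniform form of \eqref{eq:known}. For
$\nu>0$, set
\[
\lambda(\nu):=\frac{\tan\theta}{\theta}
\quad\text{where $\theta\in(0,\pi/2)$ solves}\quad
\theta\tan\theta=\frac1\nu.
\]
We will check that
\begin{equation}\label{eq:lambda}
  1+\frac{1}{3\nu}\leq\lambda(\nu)\leq1+\frac{4}{\pi^2\nu},
  \qquad\text{and}\qquad
  \lambda(\nu)=1+\frac1{3\nu}+O(\nu^{-2})\ \text{ as }\nu\to\infty.
\end{equation}

\begin{corollary}[Elliptic and weighted inequalities]\label{co:tan}
  For all $\nu>0$,
  \[
  \sup_\dG C_\dG(\delta_1,\nu)=2\lambda(\nu)
  \quad\text{and}\quad
  \sup_\dG C_\dG\Bigl(\frac{\delta_0+\delta_1}{2},\nu\Bigr)=2\lambda(4\nu).
  \]
  In particular, for all $f\in\Sch(\dH,\dR)$,
  \begin{align}
    \Ent_\gamma(f^2)&\leq2\lambda(\nu)
    \Esp_\gamma\bigl((Xf)^2+(Yf)^2+\nu(Zf)^2\bigr),\label{eq:ell}\\
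    \Ent_\gamma(f^2)&\leq2\lambda(4\nu)
    \Esp_\gamma\Bigl(|\nabla_xf|^2
    +\Bigl(\nu+\frac{|x|^2}{4}\Bigr)(\partial_zf)^2\Bigr).\label{eq:sym}
  \end{align}
\end{corollary}

For large $\nu$, nothing is gained at first order by fixing the group.

\begin{theorem}[Best constant on a fixed group, to first order]\label{th:fixed}
  Let $\dG$ be a step two Carnot group, for instance $\dH$. Then, as
  $\nu\to\infty$,
  \[
  C_\dG(\delta_1,\nu)=2+\frac{2}{3\nu}+O(\nu^{-3/2})
  \quad\text{and}\quad
  C_\dG\Bigl(\frac{\delta_0+\delta_1}{2},\nu\Bigr)
  =2+\frac{1}{6\nu}+O(\nu^{-3/2}),
  \]
  where the implied constants may depend on $\dG$.
\end{theorem}

\subsection*{Structure of the paper}

Earlier work is discussed in Section~\ref{se:comp}. In Section~\ref{se:upper}
we construct the profile of a function from a random walk and the
Ornstein\,--\,Uhlenbeck semigroup. Section~\ref{se:lower} contains the
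examples on free groups. Theorem~\ref{th:main} and its corollaries are deduced
in Section~\ref{se:main}, and Theorem~\ref{th:fixed} is proved in
Section~\ref{se:fixed}.

\section{Discussion and comparison with earlier inequalities}
\label{se:comp}

\subsubsection*{Novelty and sources}

The approximation by a random walk is the method of Leonard Gross
\cite{G1,G2}, as implemented in \cite{BCH}. There, the Gaussian logarithmic
Sobolev inequality is applied to the increments of the walk. We use instead
its proof by Bakry and Émery \cite{BE,BGL}, which splits the entropy into one
contribution per increment. The new point is an exact formula for the
difference between two consecutive contributions (Lemma~\ref{le:key}). It
yields a Sobolev bound on their square root, in a way reminiscent of the
Hoffmann-Ostenhof inequality for one particle densities \cite{HO}. Polynomial
expansions of the Brownian path were used on $\dF_d$ in \cite{ABBF} to build
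couplings. We have not met in the literature the recovery of the path from
its areas (Lemma~\ref{le:recover}), nor the lower bounds above.

\subsubsection*{Test functions}

Call $f$ \emph{tame} if it is smooth and
$|f|+|\nabla f|\leq c\,\e^{c|x|}(1+|z|)^c$ for some $c$. Let
$\chi\in\cC_c^\infty$ be equal to $1$ near the origin. If $f$ is tame, then
$f\chi(\cdot/R)$ and its gradient converge to $f$ and $\nabla f$ in
$L^4(\gamma)$ as $R\to\infty$. Moreover $\bV_t$ has law $\cN(0,I_d/4)$ for all
$t$, and
\[
|D_tf|\leq|\nabla_xf(\bH_1)|+\sqrt\kappa\,|\bV_t|\,|\nabla_zf(\bH_1)|.
\]
Hence the entropy, the variance, $\cV$ and $\cE_t$ converge along this
cut-off, the last one uniformly in $t$. We may therefore test \eqref{eq:lsi}
on tame functions.

\subsubsection*{Poincaré inequality}

For bounded $f$ we have $\Ent_\gamma((R+f)^2)\to2\Var_\gamma(f)$ as
$R\to\infty$. So \eqref{eq:lsi} implies the Poincaré inequality with the same
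energy and the constant $C/2$. By Theorem~\ref{th:main} and the last sentence
of Theorem~\ref{th:profile}, the best Poincaré constant valid on all step two
groups is exactly $\Lambda(\mu,\nu)$.

\subsubsection*{Comparison with the inequality of Baudoin and Garofalo}

The constant in \eqref{eq:known} comes from the curvature criterion of
\cite{BG}, see \cite[Section~5]{BCH}. By \eqref{eq:lambda}, the constants in
\eqref{eq:ell} and \eqref{eq:sym} are smaller for every $\nu>0$. As $\nu\to0$
they grow like $1/\nu$ instead of exponentially. For $\nu=1$, the value
$3.44$ becomes approximately $2.70$ and $2.17$. As $\nu\to\infty$, the excess
over $2$ in \eqref{eq:known} is equivalent to $1/\nu$, and
Theorem~\ref{th:fixed} gives the true coefficients $2/3$ and $1/6$. In
particular, for large $\nu$, symmetrization strictly improves the best
constant on $\dH$.

The tangent also solves the Riccati equation that arises when the curvature
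criterion is used with time dependent coefficients, as in \cite{BB,BG}. The
upper bound for $\mu=\delta_1$ is thus close in spirit to these works,
although we have not seen it stated. Corollary~\ref{co:tan} shows that no
method can give a smaller constant depending only on $\nu$.

\subsubsection*{Comparison with the inequality of H.-Q. Li}

The constant $C_\dG(\delta_1,0)$ is finite on $\dH$ by \cite{Li}, see also
\cite{DM,BBBC}, and on groups of H-type by \cite{E}. Gordina and Luo \cite{GL}
proved that it is bounded over all non-isotropic Heisenberg groups, whatever
their dimension. In contrast, Theorem~\ref{th:main} gives
$C_{\dF_d}(\mu,0)\to\infty$ for every $\mu$ which does not dominate a positive
multiple of the Lebesgue measure. This happens as soon as one interval of
time, however short, is removed from the bridge. A vertical term compensates
for such gaps at an explicit price. If $\mu_N$ is the uniform probability
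measure on the points $(j-\frac12)/N$, $1\leq j\leq N$, we show in
Section~\ref{se:main} that
\begin{equation}\label{eq:midpoint}
  \sup_\dG C_\dG(\mu_N,\nu)=2\lambda(4N^2\nu),\qquad\nu>0.
\end{equation}

\subsubsection*{Comparison with the weighted inequality of Bonnefont, Chafaï
  and Herry}

For $A\geq1$, let $C_A$ be the best constant on $\dH$ in
\[
\Ent_\gamma(f^2)\leq C_A\Esp_\gamma
\bigl(|\nabla_xf|^2+A(1+|x|^2+|z|)(\partial_zf)^2\bigr).
\]
Inequality \eqref{eq:sym} gives $C_A\leq2+2/(\pi^2A)$. It is stated in
\cite[Corollary~1.2]{BCH} that $C_A=2$ for $A$ large enough. That statement
needs a constant larger than $2$, because the cross terms discarded in its
proof do not cancel. Indeed, given the second coordinate $\bX^2$ of the
Brownian motion, $(\bX^1_1,\bZ_1)$ is a centered Gaussian vector with
variances $1$ and $\int_0^1(\bV^2_t)^2\dd t$ and covariance
$-\int_0^1\bV^2_t\dd t$. Hence $\Esp_\gamma(z^2)=\frac14$ and
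$\Esp_\gamma(x_1^2z^2)=\frac14+\frac2{12}=\frac5{12}$. The function
$x_1(1+\veps z^2)$ has therefore variance at least $1+\frac56\veps$, and
energy $1+\frac12\veps+O(A\veps^2)$. Taking for $\veps$ a small multiple of
$1/A$ gives $C_A\geq2+c/A$ with an absolute constant $c>0$.

\subsubsection*{Open questions}

We do not determine $C_\dH(\delta_1,\nu)$ for a given $\nu$, and in particular
we say nothing new about the best constant in the inequality of Li on $\dH$.
We also leave aside the elliptic heat kernels ($\beta>0$ in \cite{BCH}). In
step three or more the brackets are no longer central, and we do not know what
should replace Theorem~\ref{th:profile}.

\section{Proof of Theorem~\ref{th:profile} (i)}
\label{se:upper}

Fix $f\in\Sch(\dG,\dR)$ and $n\geq2$. Until the last step, $\Esp$ and $\Ent$
refer to the standard Gaussian measure on $(\dR^d)^n$. We write
$w=(w_1,\ldots,w_n)$ for the variable, and $\nabla_i$ for the gradient in
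$w_i\in\dR^d$. The endpoint of the random walk is
\[
S_n(w):=\Bigl(\frac{w_1}{\sqrt n},0\Bigr)\cdots\Bigl(\frac{w_n}{\sqrt n},0\Bigr)
=\Bigl(\frac1{\sqrt n}\sum_iw_i,\ \frac1{2n}\sum_{i<j}[w_i,w_j]\Bigr).
\]
For every smooth $g:\dG\to\dR$,
\begin{equation}\label{eq:chain}
  \nabla_i(g\circ S_n)=\frac1{\sqrt n}\nabla_xg(S_n)
  +\frac1{2n}\sum_{l}\partial_{z_l}g(S_n)\,
  B_l\Bigl(\sum_{j<i}w_j-\sum_{j>i}w_j\Bigr).
\end{equation}
Set $F:=\frac1n+f^2\circ S_n$ and $F^l:=(2f\partial_{z_l}f)\circ S_n$. By
\eqref{eq:chain}, for $1\leq i<n$,
\begin{equation}\label{eq:diff}
  (\nabla_{i+1}-\nabla_i)F=\frac1{2n}\sum_lF^lB_l(w_i+w_{i+1}).
\end{equation}

Let ${(T_s)}_{s\geq0}$ be the Ornstein\,--\,Uhlenbeck semigroup: $T_sg(w)$ is
the mean of $g(\e^{-s}w+\sqrt{1-\e^{-2s}}\,w')$ for a standard Gaussian $w'$.
We have $\nabla T_s=\e^{-s}T_s\nabla$, and an integration by parts in $w'$
gives
\begin{equation}\label{eq:mehler}
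  \e^{-s}T_s(w_ig)=\e^{-2s}w_iT_sg+(1-\e^{-2s})\nabla_iT_sg.
\end{equation}
We use the following functions of $(s,w)$:
\[
U:=T_sF,\qquad U^l:=T_sF^l,\qquad h:=\log U,\qquad\zeta^l:=U^l/U.
\]
Note that $U\geq1/n$, that $U$ and $U^l$ are bounded, and that their
derivatives in $w$ have polynomial growth, all uniformly in $s$. This
justifies the differentiations and integrations by parts below. Define
$a_i,b_i\geq0$ by
\[
a_i^2:=\int_0^\infty\!\Esp\bigl(U|\nabla_ih|^2\bigr)\dd s
\quad\text{and}\quad
b_i^2:=\int_0^\infty\!\sum_l\Esp\bigl(U|\nabla_i\zeta^l|^2\bigr)\dd s.
\]

\begin{lemma}[Semigroup interpolation]\label{le:be}
  We have
  \[
  \sum_ia_i^2=\Ent(F),\qquad
  a_i^2\leq2\Esp\bigl(|\nabla_i(f\circ S_n)|^2\bigr),\qquad
  \sum_ib_i^2\leq2\Esp\bigl(|\nabla_zf(S_n)|^2\bigr).
  \]
\end{lemma}

\begin{proof}
  The first formula follows from
  $\frac{\mathrm d}{\mathrm ds}\Ent(U)=-\Esp(U|\nabla h|^2)$, since
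  $\Ent(U)\to0$ as $s\to\infty$. For the second, the Cauchy\,--\,Schwarz
  inequality for $T_s$ gives
  \[
  U|\nabla_ih|^2=\e^{-2s}\frac{|T_s\nabla_iF|^2}{T_sF}
  \leq\e^{-2s}T_s\Bigl(\frac{|\nabla_iF|^2}{F}\Bigr)
  \leq4\e^{-2s}T_s\bigl(|\nabla_i(f\circ S_n)|^2\bigr),
  \]
  and we integrate in $w$ and $s$. For the third, an integration by parts
  gives
  \[
  \frac{\mathrm d}{\mathrm ds}\Esp\Bigl(\frac{(U^l)^2}{U}\Bigr)
  =-2\Esp\bigl(\langle\nabla\zeta^l,\nabla U^l-\zeta^l\nabla U\rangle\bigr)
  =-2\Esp\bigl(U|\nabla\zeta^l|^2\bigr).
  \]
  Hence $\sum_ib_i^2\leq\frac12\sum_l\Esp((F^l)^2/F)
  \leq2\Esp(|\nabla_zf(S_n)|^2)$.
\end{proof}

\begin{lemma}[Consecutive increments]\label{le:key}
  Let $1\leq i<n$ and $\bnabla:=\nabla_i+\nabla_{i+1}$. For all $s\geq0$,
  \begin{equation}\label{eq:key}
    \Esp\bigl(U|\nabla_{i+1}h|^2\bigr)-\Esp\bigl(U|\nabla_ih|^2\bigr)
    =\frac1{2n}\sum_l\Esp\bigl(U\langle\bnabla h,B_l\bnabla\zeta^l\rangle\bigr).
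  \end{equation}
  Consequently,
  \begin{equation}\label{eq:incr}
    |a_{i+1}-a_i|\leq\frac{\sqrt\kappa}{2n}(b_i+b_{i+1}).
  \end{equation}
\end{lemma}

\begin{proof}
  The left hand side of \eqref{eq:key} equals
  $\Esp\langle\bnabla h,(\nabla_{i+1}-\nabla_i)U\rangle$. Put
  $\overline w:=w_i+w_{i+1}$. By \eqref{eq:diff} and \eqref{eq:mehler},
  \[
  (\nabla_{i+1}-\nabla_i)U=\frac1{2n}\sum_lB_l
  \bigl(\e^{-2s}\,\overline w\,U^l+(1-\e^{-2s})\bnabla U^l\bigr).
  \]
  The Gaussian integration by parts $\Esp(\overline wg)=\Esp(\bnabla g)$ gives
  \[
  \Esp\bigl(U^l\langle\bnabla h,B_l\overline w\rangle\bigr)
  =\Esp\langle\bnabla h,B_l\bnabla U^l\rangle
  +\Esp\Bigl(U^l\sum_{p,q=1}^d(B_l)_{pq}\,(\bnabla\,\bnabla h)_{pq}\Bigr).
  \]
  The last term vanishes, because the matrix $\bnabla\,\bnabla h$ is symmetric
  and $B_l$ is skew-symmetric. The coefficients $\e^{-2s}$ and $1-\e^{-2s}$
  then add up, and the left hand side of \eqref{eq:key} is
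  \[
  \frac1{2n}\sum_l\Esp\langle\bnabla h,B_l\bnabla U^l\rangle.
  \]
  Since $\bnabla U^l=U\bnabla\zeta^l+U^l\bnabla h$ and
  $\langle\bnabla h,B_l\bnabla h\rangle=0$, we obtain \eqref{eq:key}.

  By the definition of $\kappa$,
  \[
  \Bigl|\sum_l\langle\bnabla h,B_l\bnabla\zeta^l\rangle\Bigr|
  =\Bigl|\sum_l\langle B_l\bnabla h,\bnabla\zeta^l\rangle\Bigr|
  \leq\sqrt\kappa\,|\bnabla h|\Bigl(\sum_l|\bnabla\zeta^l|^2\Bigr)^{1/2}.
  \]
  Integrate \eqref{eq:key} in $s$, and apply the Cauchy\,--\,Schwarz and
  triangle inequalities for the measure
  $g\mapsto\int_0^\infty\Esp(Ug)\dd s$. This gives
  \[
  |a_{i+1}^2-a_i^2|\leq\frac{\sqrt\kappa}{2n}(a_i+a_{i+1})(b_i+b_{i+1}),
  \]
  and \eqref{eq:incr} follows (it is trivial if $a_i=a_{i+1}=0$).
\end{proof}

\subsubsection*{Passage to the limit}
Let $\varphi_n$ be the continuous function on $[0,1]$ which is constant on
$[0,1/n]$, affine on each $[i/n,(i+1)/n]$, and such that
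$\varphi_n(i/n)=\sqrt{n/2}\,a_i$ for $1\leq i\leq n$. The two lemmas give
\begin{gather}
  \frac1n\sum_{i=1}^n\varphi_n(i/n)^2=\frac12\Ent(F),\qquad
  \varphi_n(i/n)^2\leq\Esp\bigl(|\sqrt n\,\nabla_i(f\circ S_n)|^2\bigr),
  \label{eq:disc1}\\
  \int_0^1\!\varphi_n'^2\dd t=\frac{n^2}{2}\sum_{i<n}(a_{i+1}-a_i)^2
  \leq\frac\kappa2\sum_ib_i^2\leq\kappa\Esp\bigl(|\nabla_zf(S_n)|^2\bigr).
  \label{eq:disc2}
\end{gather}
Realize the Gaussian vector as $w_i=\sqrt n(\bX_{i/n}-\bX_{(i-1)/n})$. The
horizontal part of $S_n$ is then $\bX_1$, and its vertical part is a Riemann
sum for the Itô integral $\bZ_1$. Thus $S_n\to\bH_1$ in $L^2$. As $f$ and
$\nabla f$ are bounded and continuous, $\Ent(F)\to\Ent_\gamma(f^2)$, and the
right hand side of \eqref{eq:disc2} tends to $\cV(f)$. Moreover, by
\eqref{eq:chain},
\[
\sqrt n\,\nabla_i(f\circ S_n)=\nabla_xf(S_n)
+\sum_l\partial_{z_l}f(S_n)B_l\frac{\bV_{(i-1)/n}+\bV_{i/n}}{2},
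\]
which tends to $D_tf$ in $L^2$ when $n\to\infty$ and $i/n\to t$.

By \eqref{eq:disc1} and \eqref{eq:disc2}, the sequence $(\varphi_n)$ is
bounded in $\Sob$. A subsequence converges to some $\varphi$, uniformly and
weakly in $\Sob$. The first two properties of $\varphi$ are the limits of
\eqref{eq:disc1}. The third follows from \eqref{eq:disc2} by weak lower
semicontinuity. \qed

\section{Proof of Theorem~\ref{th:profile} (ii)}
\label{se:lower}

We work on $\dF_d$. Let $(e_p)$ be the canonical basis of $\dR^d$ and let
$E_{pq}:=e_pe_q^\top-e_qe_p^\top$. We identify $z$ with the skew-symmetric
matrix $\sum_{p<q}z_{pq}E_{pq}$, so that $[x,x']=xx'^\top-x'x^\top$. Our test
functions are built from the polynomial maps
\[
G_k:\dF_d\to\dR^d,\qquad G_k(x,z):=(z/d)^kx,\qquad k\geq0.
\]

In this section $|\cdot|$ is the Euclidean norm of an array, hence the
Hilbert\,--\,Schmidt norm for a matrix; in particular $|I_d|=\sqrt d$. For a
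random array $\xi_d$, we write $\xi_d=\cO(d^\alpha)$ if, for every
$1\leq r<\infty$, the $L^r$ norm of $d^{-\alpha}|\xi_d|$ is bounded uniformly
in $d$, and in $t\in[0,1]$ when $\xi_d$ depends on $t$. Such estimates can be
multiplied, by the Hölder inequality. If the entries of $\xi_d$ lie in a sum
of Wiener chaoses of bounded order, it is enough to check the case $r=2$.
Indeed, the $L^r$ and $L^2$ norms are equivalent on such a sum, with constants
depending only on $r$ and on the order \cite[Theorem~5.10]{J}, and this passes
to arrays by the triangle inequality in $L^{r/2}$, $r\geq2$.

For $\psi\in L^2(0,1)$, set
\[
W(\psi):=\int_0^1\!\psi(s)\dd\bX_s\in\dR^d,\qquad
K\psi(t):=\frac12\Bigl(\int_t^1\!\psi\dd s-\int_0^t\!\psi\dd s\Bigr),\qquad
M:=\frac{\bZ_1}{d}.
\]
The off-diagonal entries of $\bZ_1$ are centered with variance $1/4$. Thus
\[
M=\cO(1),\qquad\text{while}\qquad\bX_1,\ \bV_t,\ W(\psi)=\cO(d^{1/2}).
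\]
Since $\bV_t=\frac12W(\mathbf 1_{[0,t]}-\mathbf 1_{(t,1]})$, the products of
coordinates $-\bV_t^qW^q(\psi)$, $1\leq q\leq d$, are independent and
identically distributed, with mean $K\psi(t)$ and with variance bounded
uniformly in $t$. Therefore
\begin{equation}\label{eq:lln}
  -\frac1d\langle\bV_t,W(\psi)\rangle=K\psi(t)+\cO(d^{-1/2}).
\end{equation}
Finally let $\psi_0:=1$ and $\psi_{k+1}:=K\psi_k$. Since
$\psi_{k+1}'=-\psi_k$, the function $\psi_k$ is a polynomial of degree exactly
$k$. Hence the $\psi_k$ span all polynomials.

\begin{lemma}[Recovering the path from its areas]\label{le:recover}
  For each fixed $k\geq0$,
  \[
  G_k(\bH_1)=M^k\bX_1=W(\psi_k)+\cO(1).
  \]
\end{lemma}

\begin{proof}
  As $M=\cO(1)$ and $\bX_1=W(\psi_0)$, it suffices by induction to show that
  \[
  MW(\psi)=W(K\psi)+\cO(1)
  \]
  for fixed $\psi$. For $q\neq p$, the Itô formula gives
  \[
  (\bZ_1)_{pq}=\frac12\bX^p_1\bX^q_1-\int_0^1\!\bX^q_s\dd\bX^p_s
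  =-\int_0^1\!\bV^q_s\dd\bX^p_s.
  \]
  The last integral is a Wiener integral, conditionally on
  ${(\bX^q)}_{q\neq p}$. The $p$-th coordinate of $MW(\psi)-W(K\psi)$ is thus
  \[
  \int_0^1\!R_s\dd\bX^p_s
  \quad\text{where}\quad
  R_s:=-\frac1d\sum_{q\neq p}\bV^q_sW^q(\psi)-K\psi(s).
  \]
  The process $R$ is independent of $\bX^p$. The variable $R_s$ has mean
  $-K\psi(s)/d$ and variance $O(1/d)$, uniformly in $s$. So this coordinate
  has second moment $\int_0^1\Esp(R_s^2)\dd s=O(1/d)$. It remains to sum over
  $p$, and to note that only chaoses of order at most three are involved.
\end{proof}

Let $D_tG_k$ be the $d\times d$ matrix whose $p$-th row is $D_t$ applied to
the $p$-th coordinate of $G_k$. Let $\nabla_zG_k$ be the array
${(\partial_{z_{pq}}G_k)}_{p<q}$.

\begin{lemma}[Gradients]\label{le:grad}
  For each fixed $k\geq0$,
  \[
  D_tG_k=\psi_k(t)I_d+\cO(1)
  \quad\text{and}\quad
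  \nabla_zG_k(\bH_1)=-\frac1d\bigl(E_{pq}W(\psi_k')\bigr)_{p<q}+\cO(d^{-1/2}).
  \]
\end{lemma}

\begin{proof}
  The case $k=0$ is clear. Let $k\geq1$, and put $y_j:=M^{k-1-j}\bX_1$ for
  $0\leq j<k$. Then $y_j=\cO(d^{1/2})$, and $y_0=W(\psi_{k-1})+\cO(1)$ by
  Lemma~\ref{le:recover}. The derivative of $G_k$ at $\bH_1$ in a direction
  $(v,E)$, with $E$ skew-symmetric, is
  \begin{equation}\label{eq:dG}
    M^kv+\frac1d\sum_{j=0}^{k-1}M^jEy_j.
  \end{equation}
  In view of \eqref{eq:Dt}, we take $E=\bV_tv^\top-v\bV_t^\top$ and find
  \[
  D_tG_k=M^k+\frac1d\sum_{j=0}^{k-1}(M^j\bV_t)y_j^\top
  -\frac1d\sum_{j=0}^{k-1}\langle\bV_t,y_j\rangle M^j.
  \]
  We have $M^j=\cO(1)$ for $j\geq1$, and $M^j\bV_t=\cO(d^{1/2})$ for
  $j\geq0$. So every term is $\cO(1)$, except the term $j=0$ of the last sum.
  By \eqref{eq:lln}, that term is
  \[
  -\frac1d\langle\bV_t,y_0\rangle I_d
  =\bigl(\psi_k(t)+\cO(d^{-1/2})\bigr)I_d=\psi_k(t)I_d+\cO(1).
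  \]

  For the vertical gradient, take $v=0$ and $E=E_{pq}$ in \eqref{eq:dG}. For
  any matrix $P$ and vector $y$,
  \begin{equation}\label{eq:wedge}
    \sum_{p<q}|PE_{pq}y|^2=\frac12\sum_{p,q}|y_qPe_p-y_pPe_q|^2
    =|P|^2|y|^2-|Py|^2.
  \end{equation}
  Hence each term $j\geq1$ contributes an array which is $\cO(d^{-1/2})$. In
  the term $j=0$, replacing $y_0$ by $W(\psi_{k-1})=-W(\psi_k')$ also costs
  $\cO(d^{-1/2})$, by \eqref{eq:wedge} with $P=I_d$.
\end{proof}

\subsubsection*{Conclusion}
Suppose first that $\varphi=\sum_kc_k\psi_k$ is a polynomial, and let
$G:=\sum_kc_kG_k$. By linearity, both lemmas hold for $(G,\varphi)$ in place
of $(G_k,\psi_k)$. Since $\Esp(|W(\psi)|^2)=d\int_0^1\psi^2\dd t$, and
$\sum_{p<q}|E_{pq}y|^2=(d-1)|y|^2$ by \eqref{eq:wedge}, we get as
$d\to\infty$
\[
\frac1d\Esp_\gamma(|G|^2)\to\int_0^1\!\varphi^2\dd t,\qquad
\frac1d\Esp(|D_tG|^2)\to\varphi(t)^2,\qquad
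\frac{\kappa}{d}\Esp_\gamma(|\nabla_zG|^2)\to\int_0^1\!\varphi'^2\dd t.
\]
The second limit is uniform in $t$, and in the third we used $\kappa=d-1$.

If $P$ is an orthogonal matrix, then $P\bX$ is a Brownian motion with area
$P\bZ P^\top$, the map $z\mapsto PzP^\top$ is an isometry, and
$G(Px,PzP^\top)=PG(x,z)$. Taking $P=-I_d$ shows that $G$ is centered. Taking
permutation matrices shows that its $d$ coordinates have the same variance and
the same energies. If $g_d$ is the first coordinate of $G$, the three
quantities above are therefore $\Var_\gamma(g_d)$, $\cE_t(g_d)$ and
$\cV(g_d)$.

The polynomial $g_d$ is tame. The cut-off of Section~\ref{se:comp} gives
$\widetilde g_d\in\cC_c^\infty$ for which these quantities change by at most
$1/d$, uniformly in $t$. This proves the statement on variances. Next, choose
$R_d$ so large that $\frac12\Ent_\gamma((R_d+\widetilde g_d)^2)$ is within
$1/d$ of $\Var_\gamma(\widetilde g_d)$. Adding $R_d$ does not change the
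energies, and a second cut-off, applied to $R_d+\widetilde g_d$, gives $f_d$.

Finally, polynomials are dense in $\Sob$, and convergence in $\Sob$ implies
uniform convergence. The case of a general $\varphi$ follows by a diagonal
argument. \qed

\section{Proof of Theorem~\ref{th:main} and of its corollaries}
\label{se:main}

\begin{proof}[Proof of Theorem~\ref{th:main}]
  If $\Lambda(\mu,\nu)<\infty$, we apply \eqref{eq:1d} to the profile of $f$
  given by Theorem~\ref{th:profile}~(i), and obtain
  $C_\dG(\mu,\nu)\leq2\Lambda(\mu,\nu)$ for every $\dG$. Conversely, suppose
  that $C_{\dF_d}(\mu,\nu)\leq C<\infty$ for infinitely many $d$. Given
  $\varphi\in\Sob$, apply \eqref{eq:lsi} to the functions $f_d$ of
  Theorem~\ref{th:profile}~(ii), along these $d$. The limit is \eqref{eq:1d}
  with the constant $C/2$. Thus
  $\liminf_dC_{\dF_d}(\mu,\nu)\geq2\Lambda(\mu,\nu)$, also when the right hand
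  side is infinite.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:min}]
  By Theorem~\ref{th:main}, the inequality in (i) holds on all groups if and
  only if $2\int\varphi^2\dd t\leq C\int\varphi^2\dd\mu$ for all
  $\varphi\in\Sob$. This means $2\,\mathrm{d}t\leq C\mu$, because the squares
  of elements of $\Sob$ are uniformly dense among nonnegative continuous
  functions.

  In (ii), the measure $\mu=\mathrm{d}t$ clearly satisfies \eqref{eq:1d} with
  $\Lambda=1$. Conversely, apply \eqref{eq:1d} with $\Lambda=1$ to
  $1+\veps\psi$. There is equality at $\veps=0$, so the terms of order $\veps$
  agree. Hence $\int\psi\dd t=\int\psi\dd\mu$ for all $\psi\in\Sob$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:tan} and of \eqref{eq:midpoint}]
  Let $\theta\in(0,\pi/2)$ solve $\theta\tan\theta=1/\nu$. For
  $\varphi\in\Sob$, an integration by parts gives
  \[
  0\leq\int_0^1\!\bigl(\varphi'(t)+\theta\tan(\theta t)\varphi(t)\bigr)^2\dd t
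  =\int_0^1\!\varphi'^2\dd t+\frac{\varphi(1)^2}{\nu}
  -\theta^2\int_0^1\!\varphi^2\dd t,
  \]
  with equality for $\varphi(t)=\cos(\theta t)$. Thus
  $\Lambda(\delta_1,\nu)=1/(\nu\theta^2)=\lambda(\nu)$. By scaling and
  reflection, if $J$ is an interval of length $\tau$ and $t_0$ is one of its
  endpoints, then
  \[
  \int_J\varphi^2\dd t\leq\lambda(\nu/\tau^2)
  \Bigl(\tau\varphi(t_0)^2+\nu\int_J\varphi'^2\dd t\Bigr),
  \]
  with equality for a cosine. For $\mu=(\delta_0+\delta_1)/2$, we sum this
  over the two halves of $[0,1]$. For $\mu=\mu_N$, we sum it over the $2N$
  intervals of length $1/(2N)$ adjacent to the atoms. In both cases the
  extremal cosines glue by reflection into an element of $\Sob$. So
  $\Lambda(\mu,\nu)$ equals $\lambda(4\nu)$ and $\lambda(4N^2\nu)$
  respectively, and Theorem~\ref{th:main} applies.
\end{proof}

\begin{proof}[Proof of \eqref{eq:lambda}]
  We have
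  \[
  \nu(\lambda(\nu)-1)=\frac{1-\theta\cot\theta}{\theta^2}
  =\sum_{k\geq1}\frac{2}{k^2\pi^2-\theta^2}.
  \]
  This increases from $1/3$ to $4/\pi^2$ as $\theta$ goes from $0$ to $\pi/2$.
  It equals $1/3+O(\theta^2)$, and $\theta^2\leq1/\nu$.
\end{proof}

\section{Proof of Theorem~\ref{th:fixed}}
\label{se:fixed}

The upper bounds follow from Corollary~\ref{co:tan} and \eqref{eq:lambda}. For
the lower bounds, we perturb an exponential extremal of the Gaussian
inequality. A large drift plays here the role of the large dimension: under
it, the area reveals the components of $\int_0^1\bV_t\dd t$ that we need.

Let $c:=1/2$ if $\mu=\delta_1$, and $c:=0$ if $\mu=(\delta_0+\delta_1)/2$. In
both cases $\int\bV_t\,\mu(\mathrm{d}t)=c\bX_1$. Put
\[
\sigma:=\int_0^1\Bigl(\frac12-s-c\Bigr)^2\dd s=\frac1{12}+c^2,
\]
which is $1/3$ or $1/12$. We must prove that
$C_\dG(\mu,\nu)\geq2+2\sigma/\nu-O(\nu^{-3/2})$. Assume $\nu\geq1$, choose a
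unit vector $u$ with $\sum_l|B_lu|^2=\kappa$, and set
\[
a:=\nu^{1/4},\qquad\veps:=\frac{1}{2\kappa\sqrt\nu},\qquad
\ell(x):=a\langle u,x\rangle-\frac{a^2}{2},\qquad
\eta(x,z):=\frac za-c[x,u]\in\dR^m.
\]
We test \eqref{eq:lsi} on the tame function
\[
f:=\e^{\ell/2}g\quad\text{where}\quad g:=1+\frac\veps2|\eta|^2.
\]
Below, functions on $\dG$ are evaluated at $\bH_1$, and implied constants
depend only on $\dG$.

\subsubsection*{Change of measure}
Let $\Esp_a$ be the expectation for the probability measure with density
$\e^\ell$. By the Cameron\,--\,Martin theorem,
$\widetilde\bX_t:=\bX_t-atu$, $0\leq t\leq1$, is a standard Brownian motion
under this measure. Let $\widetilde\bZ_1$ be its area. The vector
\[
\overline\bV:=\int_0^1\!\bV_t\dd t
=\int_0^1\Bigl(\frac12-s\Bigr)\dd\widetilde\bX_s
\]
is not affected by the drift. Since $[u,u]=0$, an integration by parts gives
$\bZ_1=\widetilde\bZ_1+a[\overline\bV,u]$. Hence
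\[
\eta=\xi+\frac{\widetilde\bZ_1}{a}
\quad\text{where}\quad
\xi:=[\overline\bV-c\bX_1,u]=[\overline\bV-c\widetilde\bX_1,u].
\]
The vector $\overline\bV-c\widetilde\bX_1$ has law $\cN(0,\sigma I_d)$, so
$\Esp_a(|\xi|^2)=\sigma\kappa$. Moreover $\xi$ is odd and $\widetilde\bZ_1$ is
even in $\widetilde\bX$. Therefore
\begin{equation}\label{eq:eta}
  \Esp_a\langle\eta,\xi\rangle=\sigma\kappa
  \quad\text{and}\quad
  \Esp_a(|\eta|^2)=\sigma\kappa+O(\nu^{-1/2}).
\end{equation}
All the moments of $\eta$, $\xi$ and $\bV_t/a$ under $\Esp_a$ are bounded
uniformly in $t$ and in $\nu\geq1$. Since
\[
\nabla_zg=\frac\veps a\,\eta
\quad\text{and}\quad
\langle D_tg,v\rangle
=\veps\Bigl\langle\eta,\frac{[\bV_t,v]}{a}-c[v,u]\Bigr\rangle,
\]
both $g-1$ and $D_tg$ are $O(\veps)$ in $L^2$ for this measure, uniformly in
$t$.

\subsubsection*{The energy}
We have $D_tf=\e^{\ell/2}(\frac a2gu+D_tg)$ and $\nu\kappa\veps^2/a^2=\veps/2$.
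So the energy $Q:=\int\cE_t(f)\,\mu(\mathrm{d}t)+\nu\cV(f)$ satisfies
\begin{equation}\label{eq:Q}
  Q=\frac{a^2}{4}\Esp_a(g^2)
  +a\int\!\Esp_a\bigl(g\langle D_tg,u\rangle\bigr)\,\mu(\mathrm{d}t)
  +\frac\veps2\Esp_a(|\eta|^2)+O(\veps^2).
\end{equation}
In particular $Q=\frac14\sqrt\nu+O(1)$.

\subsubsection*{The entropy}
Since $\Esp_\gamma(\e^\ell)=1$, the variational formula for the entropy gives
\[
\Ent_\gamma(f^2)\geq\Esp_\gamma(f^2\ell)
=\frac{a^2}{2}\Esp_a(g^2)+a\Esp_a\bigl(g^2\langle u,\widetilde\bX_1\rangle\bigr).
\]
Adding a further drift $bu$, the Cameron\,--\,Martin theorem also gives
\[
\Esp_a\bigl(g^2(\bH_1)\,\e^{b\langle u,\widetilde\bX_1\rangle-b^2/2}\bigr)
=\Esp_a\bigl(g^2(\bX_1+bu,\bZ_1+b[\overline\bV,u])\bigr),\qquad b\in\dR.
\]
We differentiate at $b=0$, which is legitimate because $g$ is a polynomial,
and use \eqref{eq:Dt}. It follows that
\begin{equation}\label{eq:Ent}
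  \Ent_\gamma(f^2)\geq\frac{a^2}{2}\Esp_a(g^2)
  +2a\int_0^1\!\Esp_a\bigl(g\langle D_tg,u\rangle\bigr)\dd t.
\end{equation}

\subsubsection*{Final step}
By \eqref{eq:Dt}, and because $\mu$ is a probability measure,
\[
\int_0^1\!\langle D_tg,u\rangle\dd t
-\int\!\langle D_tg,u\rangle\,\mu(\mathrm{d}t)
=\langle\nabla_zg,\xi\rangle=\frac\veps a\langle\eta,\xi\rangle.
\]
Combining this with \eqref{eq:Q}, \eqref{eq:Ent} and then \eqref{eq:eta}, we
find
\[
\Ent_\gamma(f^2)-2Q
\geq2\veps\Esp_a\bigl(g\langle\eta,\xi\rangle\bigr)
-\veps\Esp_a(|\eta|^2)-O(\veps^2)
=\veps\sigma\kappa-O(\nu^{-1}).
\]
Since $\veps\sigma\kappa=\sigma/(2\sqrt\nu)$ and $Q=\frac14\sqrt\nu+O(1)$, we
conclude that
\[
C_\dG(\mu,\nu)\geq\frac{\Ent_\gamma(f^2)}{Q}
\geq2+\frac{2\sigma}{\nu}-O(\nu^{-3/2}),
\]
as required. \qed

\end{document}
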